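# The Price of Sharpness in Calibrated Prediction under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to calibrate a classifier on an unlabeled target domain is to reweight source examples using a source-discriminator. We determine how small the squared target calibration error can be made when only the mean-squared errors of the two models are controlled. Suppose there are $K$ classes, the importance weights are at most $U\ge2$, and a finite feature map with known statistics supports a classifier and a discriminator with excess Brier errors at most $\varepsilon$ and $\delta$. Require sharpness within $\rho$ of optimal, where $4U\varepsilon\le\rho\le1$. Up to constants depending only on $K$, the minimax calibration error is

$$\min\Big\{U\varepsilon,\ \ \frac{U^3\varepsilon\delta}{\rho^{d/2}},\ \ U^2\delta+\sqrt{\varepsilon\delta},\ \ U^2\delta+\frac{\delta\,\varepsilon^{2/d}}{\rho}\Big\},\qquad d=\max\{2,K-1\}.$$

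Thus, in the worst case, the doubly robust rate $\varepsilon\delta$ is available only by giving up sharpness. The lower bound covers randomized algorithms with any finite number of raw examples. We also characterize the error for individual feature maps with nondegenerate weights and forecasts, and determine the class-wise rate up to a logarithm for fixed $K$.

## 1 Introduction

A useful forecaster must be calibrated, so that its probabilities can be trusted, and sharp, so that they distinguish between examples. With unlimited labeled data from the test distribution these goals do not conflict. Replacing each forecast by the mean label given that forecast calibrates the forecaster at no cost in sharpness.

Under covariate shift, that mean label must be inferred from source data. Park et al. (2020) estimate importance weights with a source-discriminator built on the classifier's features. They bound the target calibration error by a weighted classification error plus $(1+U)^4$ times the discriminator's excess Brier error. However, this bound does not vanish when labels are noisy, even if both models are perfect. It also leaves open what a better algorithm could do with the same two models.

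We consider the best guarantee available to any algorithm. Let $\varepsilon$ and $\delta$ be the excess errors of the classifier and the discriminator. The theory of doubly robust estimation suggests the answer $\varepsilon\delta$, and a constant forecaster attains it. A sharp forecaster, however, must sometimes give a small group its own forecast. Both models can spend their whole error budget on that group, in a correlated way that the data do not reveal.

For two or three classes, the resulting minimax error is

$$\min\{U\varepsilon,\ U^3\varepsilon\delta/\rho\},$$

where $\rho\in[4U\varepsilon,1]$ is the permitted loss of sharpness. The first term is the guarantee obtained by ignoring the shift. Below that level, calibration error and lost sharpness are inversely proportional. With four or more classes, two further regimes appear. They come from regions where the importance weight is *small*, because the Brier loss hardly penalizes relative errors in small weights.

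Our model gives the algorithm the exact source and target statistics of a finite feature map. This strengthens the lower bounds and makes the upper bounds population-level statements, like that of Park et al. Our contributions are:

1. a lower bound for all algorithms (Section 4);
2. a binning algorithm that matches it jointly in $U,\varepsilon,\delta,\rho$ for each fixed $K$ (Section 5);
3. a characterization for individual nondegenerate feature maps, up to constants and a factor $O(K^2)$ in $\rho$ (Section 6);
4. the class-wise rate up to a factor $O(K^3\log(K/\rho))$, with forecasts that sum to one (Appendix A.1).

Appendix A.2 shows that the best coefficient in the original bound is asymptotic to $2U^3$.

## 2 Related Work

**Calibration.** The split of the Brier score into calibration and sharpness is due to Murphy (1972), and histogram binning to Zadrozny and Elkan (2001). Other methods for calibration under covariate shift include those of Wang et al. (2020) and Dong et al. (2026).

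The closest upper bounds come from causal calibration (van der Laan et al., 2023; Whitehouse et al., 2024). They hold in finite samples and contain the squared $L^2$ norm of the pointwise product of two nuisance errors. With weights bounded above and below, mean-squared guarantees control that remainder only at order $\min\{\varepsilon,\delta\}$. Gupta and Ramdas (2022) give class-wise guarantees without shift, for forecasts that need not sum to one.

**Domain adaptation.** Estimating weights with a discriminator goes back to Bickel et al. (2007). Weighting on a lossy representation is known to incur a bias controlled by the product of what the representation loses about the weights and about the labels (Wang and Rudin, 2017; Chernozhukov et al., 2022; Clivio et al., 2024). Our identity (8) is the bin-wise form of this fact.

**Lower bounds.** Balakrishnan et al. (2023) introduced minimax analysis that assumes only the accuracy of black-box models. In that framework, Jin and Syrgkanis (2025) prove that the product rate is optimal for average treatment effects under fixed overlap. Our hidden perturbation uses the random-sign device of these papers and of Robins et al. (2009).

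These works leave a gap between $\varepsilon\delta$ for a fixed scalar and $\min\{\varepsilon,\delta\}$ for calibration. Closing it requires handling an algorithm that chooses, possibly at random, the level sets on which it is judged. We know of no earlier lower bound that gives the dependence on sharpness.

## 3 Problem Formulation

**Calibration and sharpness.** Let $\Delta$ be the probability simplex in $\mathbb R^K$, $K\ge2$, and let $y$ be a one-hot label. The source $p$ and target $q$ share the function $\eta(x)=\mathbb E[y\mid x]$, and $w=dq/dp\le U$. A forecaster maps $x$, possibly at random, to $V\in\Delta$. With $c=\mathbb E_q[y\mid V]$, define

$$\mathrm{Cal}=\mathbb E_q\|V-c\|^2,\qquad \mathrm{Gap}=\mathbb E_q\|\eta\|^2-\mathbb E_q\|c\|^2=\mathbb E_q\|\eta-c\|^2 .$$

The gap is the sharpness lost relative to the best forecaster. The excess of the objective of Park et al. over its minimum is

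$$\mathrm{Cal}+\mathrm{Gap}=\mathbb E_q\|V-\eta\|^2. \tag{1}$$

**Features and source-discriminators.** Let $z=\phi(x)$ range over a finite set $\mathcal Z$. No bound will depend on its size. Put

$$f(z)=\mathbb E_p[y\mid z],\qquad \bar w(z)=q(z)/p(z),\qquad r=(p+q)/2.$$

The best classifier based on $z$ is $f$. The best discriminators based on $x$ and on $z$ are $g=1/(1+w)$ and $\bar g=1/(1+\bar w)$. An *instance* is a tuple $(p,q,\eta,\phi)$ as above whose excess Brier errors satisfy

$$\mathbb E_p\|\eta-f\|^2\le\varepsilon,\qquad \mathbb E_r(g-\bar g)^2=\mathbb E_p\chi\le\delta,\qquad\text{where }\chi=\frac{(w-\bar w)^2}{2(1+w)(1+\bar w)^2}. \tag{2}$$

This covers any finite-valued classifier and discriminator with these excess errors: take $\phi$ to be the pair of their outputs.

The *view* of an instance is $\mathcal V=(p(z),q(z),f(z))_{z\in\mathcal Z}$. It is what unlimited labeled source features and unlabeled target features reveal.

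**Minimax calibration error.** An algorithm receives the parameters, $\phi$, the view, $n$ labeled source examples $(x,y)$, and $n$ unlabeled target examples $x$. It returns a forecaster. It is *$\rho$-sharp* if $\mathbb E\,\mathrm{Gap}\le\rho$ on every instance. Define

$$R=\inf_{\rho\text{-sharp algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Cal}.$$

Define $R_{\mathcal V}\le R$ in the same way, using only instances with view $\mathcal V$. Throughout, $n\ge0$ is arbitrary, $d=\max\{2,K-1\}$, and

$$U\ge2,\qquad \varepsilon,\delta\in(0,1],\qquad 4U\varepsilon\le\rho\le1. \tag{3}$$

The forecaster $V=f$ guarantees $\mathrm{Cal}+\mathrm{Gap}\le U\varepsilon$, and $\mathrm{Gap}\le1$ always holds. So (3) runs from essentially the classifier's own sharpness guarantee to no constraint at all. Constants in $\lesssim$ and $\asymp$ depend only on $K$ unless stated otherwise.

## 4 Lower Bound on Target Calibration Error

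We first identify the sets of features that a forecaster nearly isolates. We then hide a shift inside such a set. Finally, we construct views on which every sharp forecaster isolates small sets.

### 4.1 Assumptions

Fix a view, a $\rho$-sharp algorithm, and a set $S\subseteq\mathcal Z$ on which $0<\bar w\le U/2$ and $\|f\|^2\le1-\kappa$, where $\kappa>0$. Put

$$\alpha=\varepsilon\min_S\bar w,\qquad \beta=\delta\min_S\frac{(1+\bar w)^3}{\bar w}.$$

Note that $\alpha\le\rho$. Take $x=(z,u)$, where under $p$ the coordinate $u$ is uniform on $[0,1]$ and independent of $z$. The *null instance* has $w=\bar w$ and $\eta=f$. We write $\mathbb E_0$ for expectations under it.

Run the algorithm on the null instance and apply its forecaster to a fresh target example $(z,u)$. Let $W$ consist of the data, the algorithm's random seed, and the forecast $V$. Draw $z'$ as a conditionally independent copy of $z$ given $W$, and let $\Gamma$ be the law of $(z,z')$. Both marginals are $q$. Since $c=\mathbb E_0[f(z)\mid W]$,

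$$\mathbb E_\Gamma\|f(z)-f(z')\|^2\le2\rho,\qquad \Gamma(A\times A)=\mathbb E_0\big[\Pr(z\in A\mid W)^2\big]. \tag{4}$$

Call $A$ *exposed* if $\Gamma(A\times A)\ge q(A)/2$, or equivalently $\Gamma(A\times A^c)\le q(A)/2$. A disjoint union of exposed sets is exposed.

### 4.2 Hidden Shifts

Fix a nonempty $A\subseteq S$, and define $a,b>0$ by

$$a^2=\min\{1,\alpha/q(A)\},\qquad b^2=\tfrac14\min\{1,\beta/q(A)\}.$$

Let $\theta_k=k/K$ and $\tau(z)_k=f(z)_k(\theta_k-\langle\theta,f(z)\rangle)$. Then $f\pm\tau\in\Delta$ and $\|\tau\|\le1$. On $S$,

$$\langle\theta,\tau\rangle=\tfrac12\sum_{k,l}f_kf_l(\theta_k-\theta_l)^2\ge\frac{\kappa}{2K^2}. \tag{5}$$

Divide $[0,1]$ into $N$ equal intervals, each with an independent uniform sign. Let $h(u)$ equal that sign on the left half of the interval and its negative on the right half. Draw one more independent uniform sign $\sigma$. Keep the null instance outside $A$, and for $z\in A$ set

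$$w=\bar w(z)\,(1+bh(u)),\qquad \eta=f(z)+\sigma a\,h(u)\,\tau(z).$$

**The perturbation is an instance.** The view is unchanged because $\int h=0$. Also $w\le U$ and $1+w\ge(1+\bar w)/2$. The two errors in (2) are therefore at most

$$a^2p(A)\le\varepsilon\qquad\text{and}\qquad b^2\sum_{z\in A}q(z)\frac{\bar w}{(1+\bar w)^3}\le\delta .$$

**The data do not reveal it.** Every interval has source and target mass $1/N$. With probability at least $1-2n^2/N$, the $2n$ examples fall in distinct intervals. Given distinct intervals, the law of each example is affine in its own independent sign, so averaging over the signs gives the null law. Hence, for either value of $\sigma$, the law of the data averaged over $h$ is within $2n^2/N$ of the null law in total variation.

**The forecaster is miscalibrated.** Given the data and seed, the forecaster is fixed. For this forecaster, let

$$\psi(v)=\mathbb E_0[\tau(z)\mathbf 1_A(z)\mid V=v].$$

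This function has norm at most 1, and depends on $(h,\sigma)$ only through the data. Applying $\|c-V\|^2\ge2\langle c-V,t\rangle-\|t\|^2$ with $t=\sigma ab\,\psi(V)$ gives

$$\mathrm{Cal}\ge\mathbb E_q\big[2\sigma ab\langle y-V,\psi(V)\rangle-a^2b^2\|\psi(V)\|^2\big].$$

The right side is the integral of a bounded function against the target law. Condition on $\sigma$, the data and the seed. The intervals visited by the data have target mass at most $2n/N$. The signs of the other intervals are still uniform, and there

$$\mathbb E_h[1+bh]=1,\qquad \mathbb E_h[(1+bh)(f+\sigma ah\tau)]=f+\sigma ab\,\tau .$$

So the conditional expectation of the right side is

$$2\sigma ab\,\mathbb E_0\langle f-V,\psi(V)\rangle+a^2b^2\,\mathbb E_0\|\psi(V)\|^2+O(n/N).$$

Replace the law of the data by the null law, at a cost of $O(n^2/N)$. Averaging over $\sigma$ now cancels the first term. Letting $N\to\infty$ and using (4), (5) and $\|\theta\|^2\le K$, we obtain

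$$\sup\mathbb E\,\mathrm{Cal}\ \ge\ a^2b^2\,\mathbb E_0\big\|\mathbb E_0[\tau\mathbf 1_A\mid W]\big\|^2\ \ge\ \frac{\kappa^2}{4K^5}\,a^2b^2\,\Gamma(A\times A).$$

**Lemma 1.** *Under the assumptions of Section 4.1, suppose $S$ contains disjoint exposed sets, each of target mass at most $\mu$, with total mass at least $\alpha$. Then, over instances with the given view,*

$$\sup\mathbb E\,\mathrm{Cal}\ge\frac{\kappa^2}{64K^5}\min\{\alpha,\ \beta,\ \alpha\beta/\mu\}.$$

*Proof.* Some union $A$ of these sets has $\alpha\le q(A)\le\alpha+\mu$. It is exposed, so $a^2b^2\Gamma(A\times A)\ge\frac\alpha8\min\{1,\beta/(\alpha+\mu)\}$. ∎

### 4.3 Hard Feature Maps

Every point of $\Delta'=\{t\in\Delta:\min_kt_k\ge1/(2K)\}$ has $\|t\|^2\le3/4$ and lies at distance at least $1/4$ from the vertex $e_1$. A grid shows that, for some $\gamma=\gamma_K\in(0,1/4]$ and every $J\ge1$, the set $\Delta'$ contains $J$ points at mutual distance at least $\gamma J^{-1/(K-1)}$. Put $C_0=8/\gamma^2$.

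Choose $0<\omega\le U/2$ and $0<M\le\min\{1,\omega\}/2$. Let $S$ consist of $J$ features with these forecasts, each of target mass $M/J$ and weight $\omega$. One further feature has forecast $e_1$ and takes the remaining source and target mass. Its weight is at most $2\le U$. For this view,

$$\kappa=1/4,\qquad \alpha=\omega\varepsilon,\qquad \beta=\delta(1+\omega)^3/\omega.$$

Suppose $M\ge C_0\rho J^{2/(K-1)}$. Then (4) gives $\Gamma(z\ne z')\le M/4$, so the singletons that are not exposed have total mass at most $M/2$. The exposed singletons in $S$ have total mass at least $M/2\ge\rho\ge\alpha$. By Lemma 1,

$$R\gtrsim\min\{\alpha,\ \beta,\ \alpha\beta J/M\}. \tag{6}$$

**Large weights.** Take $\omega=U/2$, so that $\alpha=U\varepsilon/2$ and $\beta\ge U^2\delta/4$.

- If $C_0\rho\le1/2$ and $K\le3$, take $J=1$ and $M=C_0\rho$.
- If $C_0\rho\le1/2$ and $K\ge4$, take $M=1/2$ and $J=\lfloor(M/(C_0\rho))^{d/2}\rfloor$.
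- If $C_0\rho>1/2$, take $M=1/2$ and $J=1$. Here $S$ is exposed by Jensen's inequality in (4), and $\alpha\le1/2$. So (6) follows directly from Lemma 1.

In each case $M/J\lesssim\rho^{d/2}$, and therefore

$$R\gtrsim\min\{U\varepsilon,\ U^2\delta,\ U^3\varepsilon\delta/\rho^{d/2}\}. \tag{7}$$

**Small weights.** Put

$$H=\min\{\sqrt{\varepsilon\delta},\ \delta\varepsilon^{2/d}/\rho\},\qquad \omega=\frac{2C_0\delta}{H}=2C_0\max\{\sqrt{\delta/\varepsilon},\ \rho\,\varepsilon^{-2/d}\}.$$

If $K\le3$ or $\omega>1$, then $H\lesssim\delta$, so $U^2\delta$ can be replaced by $U^2\delta+H$ in (7).

Otherwise take $M=\omega/2\ge C_0\rho$ and $J=\lfloor(M/(C_0\rho))^{d/2}\rfloor$. Then $\alpha\ge\delta/\omega$ and $\beta\ge\delta/\omega$. Moreover $J\ge1/(2\varepsilon)$, so $\alpha J/M\ge1$. Hence (6) gives $R\gtrsim\delta/\omega\gtrsim H$.

### 4.4 Main Result

The two families of views together give our lower bound.

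**Theorem 1.** *Under (3), for every $K\ge2$ and every finite $n$,*

$$R\ \gtrsim\ \Phi:=\min\Big\{U\varepsilon,\ \ \frac{U^3\varepsilon\delta}{\rho^{d/2}},\ \ U^2\delta+\sqrt{\varepsilon\delta},\ \ U^2\delta+\frac{\delta\,\varepsilon^{2/d}}{\rho}\Big\}.$$

For $K\le3$, the second term is below $U^2\delta$, so $\Phi=\min\{U\varepsilon,U^3\varepsilon\delta/\rho\}$.

When $U=2$, the views used for (7) have $\bar w\equiv1$. That bound therefore holds even when source and target features are perfectly indistinguishable, which is the goal of the feature learning step of Park et al.

## 5 Algorithm

We match Theorem 1 with importance-weighted histogram binning. Discard features of zero target mass and partition the rest into bins. On bin $B$, predict

$$V=\mathbb E_q[f\mid B]=\frac{\mathbb E_p[\bar w\,y\,\mathbf 1_B]}{\mathbb E_p[\bar w\,\mathbf 1_B]}.$$

Call $\mathbb E_q\|V-f\|^2$ the *distortion*. By (1), the gap is at most $2U\varepsilon$ plus twice the distortion. Any partition of distortion at most $\rho/4$ is therefore $\rho$-sharp.

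### 5.1 Bias of a Bin

For $B\subseteq\mathcal Z$, let $\varepsilon_B=\mathbb E_p[\|\eta-f\|^2\mathbf 1_B]$ and $\delta_B=\mathbb E_p[\chi\mathbf 1_B]$. Since $\mathbb E_p[\eta-f\mid z]=0$, the bias of $B$ is

$$\xi_B:=\mathbb E_q[(y-f)\mathbf 1_B]=\mathbb E_p[(w-\bar w)(\eta-f)\mathbf 1_B]. \tag{8}$$

By Jensen's inequality, $\mathrm{Cal}\le\sum_B\|\xi_B\|^2/q(B)$, with the sum taken over bins. By Cauchy–Schwarz,

$$\|\xi_B\|^2\le2(1+U)\big(1+\max_B\bar w\big)^2\varepsilon_B\delta_B. \tag{9}$$

We need a better bound when $\bar w\le1$ on $B$. In that case $(w-\bar w)^2\le32\chi$ where $w\le3$, and $|w-\bar w|\le16\chi$ where $w>3$. Hence

$$\|\xi_B\|\le6\sqrt{\varepsilon_B\delta_B}+23\delta_B.$$

We also have $\|\xi_B\|\le\sqrt2\,q(B)$. Considering which of the two summands is larger, we get, for every $m\ge q(B)$ with $m>0$,

$$\|\xi_B\|^2/m\lesssim\delta_B+\min\{\sqrt{\varepsilon_B\delta_B},\ \varepsilon_B\delta_B/m\}. \tag{10}$$

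For a single feature, $\varepsilon_z\le p(z)=q(z)/\bar w(z)$. Using (9) if $\bar w(z)>1$ and (10) otherwise gives

$$\|\xi_z\|^2/q(z)\lesssim U^2\delta_z+\min\{\sqrt{\varepsilon_z\delta_z},\ \delta_z/\bar w(z)\}. \tag{11}$$

### 5.2 Bins of Large Mass

Measure the distance between features by $\|f(z)-f(z')\|$. Let $L\subseteq\mathcal Z$ have $q(L)\ge\mu>0$. For $z\in L$, let $\ell(z)$ be the smallest radius at which the closed ball around $z$ in $L$ has target mass at least $\mu$. Put

$$D_L(\mu)=\sum_{z\in L}q(z)\,\ell(z)^2.$$

Finding heavy bins is the $r$-gather problem (Aggarwal et al., 2006). The next lemma combines the density nets of Chan et al. (2006) with a standard nearest-neighbor estimate (see Biau and Devroye, 2015).

**Lemma 2.** *$L$ has a partition into bins of mass at least $\mu$ whose total distortion is at most*

$$4D_L(\mu)\le64\,q(L)^{1-2/d}\mu^{2/d}.$$

*Proof.* Scan $L$ in order of increasing $\ell$. Make $z$ a center if all earlier centers are more than $2\ell(z)$ away. Assign every feature to a nearest center. Each $z$ is within $2\ell(z)$ of its center, and replacing centers by bin means only lowers the distortion. Two centers $z,z'$ are more than $2\max\{\ell(z),\ell(z')\}$ apart, so each center receives its whole ball.

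For the inequality, embed $\Delta$ isometrically in the unit ball of $\mathbb R^d$. Fix $t\in\mathbb R^d$ and consider the features with $\|f(z)-t\|<\ell(z)/2$. If $z_0$ has the largest $\ell$ among them, all lie at distance less than $\ell(z_0)$ from $z_0$. Their mass is thus below $\mu$. Integrating over $t$ in the ball of radius 2 gives $\sum_zq(z)(\ell(z)/2)^d\le2^d\mu$. Since $d\ge2$, Hölder's inequality finishes the proof. ∎

### 5.3 Choosing the Bins

**No merging.** Singleton bins give $V=f$ and $\mathrm{Cal}\le U\varepsilon$. Summing (11) also gives $\mathrm{Cal}\lesssim U^2\delta+\sqrt{\varepsilon\delta}$.

**Merging everywhere.** Apply Lemma 2 to $\mathcal Z$ with $\mu=(\rho/256)^{d/2}$. The distortion is at most $\rho/4$, and (9) gives

$$\mathrm{Cal}\le2(1+U)^3\varepsilon\delta/\mu. \tag{12}$$

**Merging where weights are small.** Put

$$\omega=\min\{1,\rho/(256\varepsilon^{2/d})\},\qquad \mu=\omega\varepsilon,\qquad L=\{\bar w\le\omega\}.$$

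Then $q(L)\le\omega$. If $q(L)\ge\mu$, apply Lemma 2 to $L$ and leave the other features as singletons. The distortion is at most $64\omega\varepsilon^{2/d}\le\rho/4$. By (10) and (11),

$$\mathrm{Cal}\lesssim U^2\delta+\varepsilon\delta/\mu+\delta/\omega\lesssim U^2\delta+\delta\varepsilon^{2/d}/\rho .$$

If $q(L)<\mu$, form one bin $B$ by adding features to $L$ until the mass first reaches $\mu$, and leave the rest as singletons. Comparing with the forecast of the last feature added shows that the distortion is at most $2\mu\le\rho/4$. Cauchy–Schwarz gives

$$\frac{\|\xi_B\|^2}{q(B)}\le\frac{2\|\xi_L\|^2}{\mu}+2\sum_{z\in B\setminus L}\frac{\|\xi_z\|^2}{q(z)},$$

so (10) and (11) yield the same bound on $\mathrm{Cal}$.

The algorithm uses whichever of the three partitions has the best guarantee.

**Theorem 2.** *Under (3), there is a deterministic $\rho$-sharp algorithm that uses only the view and the parameters, and has $\mathrm{Cal}\lesssim\Phi$ on every instance. Hence $R\asymp\Phi$.*

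All four terms of $\Phi$ are needed. Take $K=4$, $U=2$ and $\varepsilon\to0$:

| $\rho$ | $\delta$ | Smallest term | Order of $R$ |
|---|---|---|---|
| $8\varepsilon$ | $1$ | first | $\varepsilon$ |
| $1$ | $\varepsilon$ | second | $\varepsilon^2$ |
| $8\varepsilon$ | $\varepsilon^{4/3}$ | third | $\varepsilon^{7/6}$ |
| $8\varepsilon$ | $\varepsilon^2$ | fourth | $\varepsilon^{5/3}$ |

In the last two rows, even the rate $\min\{\varepsilon,\delta\}$ is unattainable.

## 6 Individual Feature Maps

A particular feature map can be easier than the worst case. Its difficulty is governed by $D(\mu)=D_{\mathcal Z}(\mu)$, which depends only on the distribution of the forecasts $f(z)$ on unlabeled target examples.

**Theorem 3.** *Assume (3). Let $\mathcal V$ be a view with $\kappa U\le\bar w\le U/2$ and $\|f\|^2\le1-\kappa$ wherever $q(z)>0$, for some $\kappa>0$. For $\mu\in(0,1]$, put*

$$F(\mu)=\min\{U\varepsilon,\ U^2\delta,\ U^3\varepsilon\delta/\mu\}.$$

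*With constants depending only on $K$ and $\kappa$:*

*(a) if $D(\mu)\le\rho/16$, then $R_{\mathcal V}\lesssim F(\mu)$;*

*(b) if $D(\mu)\ge51200K^2\rho$, then $R_{\mathcal V}\gtrsim F(\mu)$.*

*Proof.* (a) Singleton bins give the first term, and also the second by (11). Lemma 2 and (12) give the third.

(b) Let $S$ be the support of $q$, so that $\alpha\ge\kappa U\varepsilon$ and $\beta\ge\kappa^2U^2\delta$. Write $D=D(\mu)$. We find exposed sets using randomly shifted grids whose scale follows $\ell$.

Draw $\zeta$ uniformly from $[0,1]$. Give each $z$ with $\ell(z)>0$ the level $j=\lfloor\log_2\ell(z)+\zeta\rfloor$. Split level $j$ into cells using an independent, uniformly shifted grid in $\mathbb R^K$ of side $2^{j-2}/\sqrt K$. The cell of $z$ has diameter at most $\ell(z)/2$, so its mass is below $\mu$. Within a cell, $\ell$ varies by a factor of at most 2.

The function $\ell$ is 1-Lipschitz. If $z'$ is at distance $t<\ell(z)/2$ from $z$, their levels differ with probability at most $3t/\ell(z)$. The grid separates them with probability at most $8Kt/\ell(z)$. So, for every distance $t$, the probability that $z'$ lies outside the cell of $z$ is at most $10Kt/\ell(z)$. By (4) and Cauchy–Schwarz, some choice of cells satisfies

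$$\mathbb E_\Gamma\big[\ell(z)^2\,\mathbf 1\{z'\text{ is outside the cell of }z\}\big]\le10K\sqrt{2\rho D}\le D/16 .$$

A cell $B$ that is not exposed contributes at least $\frac18\sum_{z\in B}q(z)\ell(z)^2$ to the left side. Exposed cells therefore account for at least half of $D$. Since $\ell^2\le2$, their total mass is at least $D/4\ge\rho\ge\alpha$, and Lemma 1 applies. ∎

For example, let $K=U=2$, $\bar w\equiv1$, $\delta=\varepsilon\to0$ and $\rho=8\varepsilon$. If $f_1$ is uniform on a sufficiently fine grid in $[1/4,3/4]$, then $D(\mu)\asymp\mu^2$ at the relevant scale, and $R_{\mathcal V}\asymp\varepsilon^{3/2}$. This lies strictly between the worst-case rate $\varepsilon$ and the product rate $\varepsilon^2$.

## 7 Conclusion

For each fixed number of classes and throughout the range (3), we have determined the minimax trade-off between squared calibration error and sharpness under covariate shift. The squared error matters: by (9), the forecaster $V=f$ already has $\mathbb E_q\|V-c\|\le\sqrt{2(1+U)^3\varepsilon\delta}$ without any merging.

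The lower bounds concern algorithms that know only (2), and further structure such as smoothness may allow better rates. We leave open the additional cost of estimating the view, the optimal dependence on $K$, and whether the logarithm in Theorem 4 below is necessary.

## A Additional Results

### A.1 Class-wise Calibration

Park et al. also define calibration one class at a time, with $c_k=\mathbb E_q[y_k\mid V_k]$. Let $R^{\mathrm{cw}}$ be the minimax error when this $c$ is used in both $\mathrm{Cal}$ and $\mathrm{Gap}$. Identity (1) still holds, and forecasts must still lie in $\Delta$.

Binning each class separately would violate the last requirement. We instead randomize the forecast so that no single coordinate reveals much about $z$.

**Lemma 3.** *Let $\nu$ be a probability distribution on $\mathcal Z$ and let $t\in(0,1]$. There is a measure $\pi$ on pairs $(z,V)\in\mathcal Z\times\Delta$, with mass at least $1/2$ and $z$-marginal at most $\nu$, such that*

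$$\mathbb E_\pi[f(z)\mid V]=V,\qquad \int\|f(z)-V\|^2d\pi\le2t,\qquad \pi(z,V_k\in E)\le\frac{64K^3}{t}\,\nu(z)\,\pi(V_k\in E)$$

*for all $z$, $k$ and Borel sets $E$.*

*Proof.* Put $m=\mathbb E_\nu f$, $s_k=\mathbb E_\nu|f_k-m_k|$, and

$$h_k=\tfrac12\big(\operatorname{sgn}(f_k-m_k)-\mathbb E_\nu\operatorname{sgn}(f_k-m_k)\big).$$

For $u\in[-1,1]^K$, the measure $\nu_u=(1+K^{-1}\sum_ku_kh_k)\nu$ is a probability distribution bounded by $2\nu$.

Draw $u$ uniformly and $z'\sim\nu$ independently. With probability $1-t$ let $z=z'$, and otherwise draw $z\sim\nu_u$. Set

$$V=(1-t)f(z')+t\,\mathbb E_{\nu_u}f=\mathbb E[f(z)\mid z',u].$$

Then $z\sim\nu$, and $\mathbb E\|f(z)-V\|^2\le\mathbb E\|f(z)-f(z')\|^2\le2t$. We will take $\pi$ to be the law of $(z,V)$ restricted to an event $\{V\in G\}$ of probability at least $1/2$. This preserves the first two claims.

If $s_k=0$, then $V_k$ is constant and the third claim is immediate. We consider only the other coordinates from now on. For these, $V_k$ is affine in $u_k$ with slope $ts_k/(2K)$, so its density given $z'$ is at most $K/(ts_k)$. Using $\nu_u\le2\nu$, and writing $|E|$ for Lebesgue measure,

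$$\Pr(z,V_k\in E)\le\frac{2K}{ts_k}\,\nu(z)\,|E|. \tag{13}$$

Start with $G=\{v:|v_k-m_k|\le4Ks_k\text{ for all }k\}$. Since $\mathbb E|V_k-m_k|\le s_k$, this set has probability at least $3/4$. Cycle through the coordinates indefinitely. At coordinate $k$, remove from $G$ every $v$ for which the density of $\Pr(V_k\in\cdot\,,V\in G)$ at $v_k$ is below $\lambda_k=1/(32K^2s_k)$.

A removed value of $v_k$ carries no mass afterwards. So coordinate $k$ removes at most $8Ks_k\lambda_k=1/(4K)$ in total, and the limiting set $G$ has probability at least $1/2$. The marginal densities decrease to those of the limit, which are almost everywhere either zero or at least $\lambda_k$. Applying (13) to the part of $E$ with positive density gives the third claim. ∎

**Theorem 4.** *Under (3), with universal constants,*

$$\min\Big\{U\varepsilon,\ \frac{U^3\varepsilon\delta}{\rho}\Big\}\ \lesssim\ R^{\mathrm{cw}}\ \lesssim\ \min\Big\{U\varepsilon,\ K^3\log\Big(\frac K\rho\Big)\frac{U^3\varepsilon\delta}{\rho}\Big\}.$$

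*Proof.* On instances that use only two labels, the binary forecast $(V_1,1-V_1)$ has at most twice the class-wise error and gap of $V$. Theorem 1 with $K=2$ and sharpness $\min\{2\rho,1\}$ gives the lower bound. The forecaster $V=f$ gives the upper bound $U\varepsilon$.

For the remaining bound, fix $\mu\le1/2$. Set aside the measure $\mu q$ and start with $(1-\mu)q$. While the remaining measure has mass $M\ge64K^3\mu$, apply Lemma 3 to its normalization with $t=64K^3\mu/M$. Keep the piece $M\pi$, and subtract its $z$-marginal from the remaining measure.

Each round at least halves $M$, so there are at most $\log_2(1/\mu)$ rounds. Each has distortion at most $128K^3\mu$. At the end, pool what remains with $\mu q$ and give the pool its mean forecast. The pool has mass at least $\mu$ and distortion at most $65K^3\mu$.

The pieces sum to a law of $(z,V)$ with marginal $q$, which defines a randomized forecaster. Every piece $\pi'$ satisfies

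$$\pi'(z,V_k\in E)\le q(z)\,\pi'(V_k\in E)/\mu.$$

Hence $\Pr(z\mid V_k)\le q(z)/\mu$. Also $\mathbb E[f\mid V]=V$, so

$$c_k-V_k=\sum_z\Pr(z\mid V_k)\,\frac{(\xi_z)_k}{q(z)}.$$

The absolute value of this variable is at most $\mu^{-1}\sum_z|(\xi_z)_k|$, and its mean absolute value is at most $\sum_z|(\xi_z)_k|$. By Minkowski's inequality and (9),

$$\mathrm{Cal}\le\mu^{-1}\Big(\sum_z\|\xi_z\|\Big)^2\le2(1+U)^3\varepsilon\delta/\mu .$$

The total distortion is at most $200K^3\mu\log_2(1/\mu)$. This is at most $\rho/4$ when $\mu$ is a small universal multiple of $\rho/(K^3\log(K/\rho))$, and the forecaster is then $\rho$-sharp by (1). ∎

### A.2 The Coefficient in the Original Bound

Theorem 1 of Park et al. states that, for any forecaster $\hat f$ and any $\hat g=1/(1+\hat w)$ with $0\le\hat w\le U$,

$$\mathrm{Cal}\le\mathbb E_p\big[\|\hat f-y\|^2(\hat w+\tfrac12)\big]+\lambda\,\mathbb E_r(g-\hat g)^2$$

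holds with $\lambda=(1+U)^4$.

**Proposition 5.** *The smallest $\lambda$ for which this holds under every covariate shift with $w\le U$ lies between $2U^2(1+U)$ and $2(1+U)^3$.*

*Proof.* We have $\mathrm{Cal}\le\mathbb E_p[w\|\hat f-y\|^2]$. Since $\|\hat f-y\|^2\le2$,

$$\|\hat f-y\|^2(w-\hat w-\tfrac12)\le(w-\hat w)^2\le2(1+U)^3\cdot\tfrac{1+w}2\,(g-\hat g)^2 .$$

Integrating against $p$ gives the upper bound.

For the lower bound, take two points and the constant label $e_1$. The first point has source mass $1/U$, target mass 1, $\hat w=U-1$ and $\hat f=e_2$. The second has $\hat w=w=0$ and $\hat f=e_1$. The inequality becomes

$$2\le2-\frac1U+\frac{\lambda}{2U^3(1+U)},$$

which forces $\lambda\ge2U^2(1+U)$. ∎
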